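# A Counterexample to a Dwindling Filter Convergence Theorem and a Short Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu and Zhu stated that the search directions of their dwindling filter algorithm for inequality constrained optimization tend to zero. This statement is shown to be false, already for a strictly convex quadratic program in one variable. The algorithm is then corrected, chiefly by searching along the solution of the subproblem and reducing the filter to one bound on the constraint violation. For the corrected algorithm, which needs no restoration phase, a short proof shows that the directions and the violations tend to zero along the whole sequence. It assumes $C^2$ data, bounded iterates, bounded and uniformly positive definite Hessian approximations, and the Mangasarian-Fromovitz condition at feasible and infeasible points. With a second order correction, the rate is Q-superlinear under the usual local assumptions.

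**Keywords** Modified subproblem, Dwindling filter, Funnel, Counterexample, Convergence

**2000 MR Subject Classification** 49M37, 65K05, 90C30

## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{1.1}$$

with smooth functions $f,g_j:\mathbb R^n\to\mathbb R$.

In sequential quadratic programming (SQP), the linearized constraints may be inconsistent. Burke and Han [2] and Zhou [15] relaxed them so that a direction $d_k$ always exists. To decide on a step without a penalty function, Fletcher and Leyffer [4] introduced the filter. Wächter and Biegler [14] proved that a line search filter method has a stationary accumulation point, and all accumulation points are stationary for methods in [5, 9]. These methods use a restoration phase, which is avoided in [6, 13].

Gu and Zhu [8] combined Zhou's subproblem with the dwindling filter of Chen and Sun [3]. Their main result [8, Theorem 3.1] asserts that $\|d_k\|\to0$, with no restoration phase. **That theorem is false, so it cannot be proved for the algorithm as published.** With the parameters used in [8], the exact Hessian and $x_0=-\frac12$, the iterates for

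$$\min\ x^2/9\quad\text{s.t.}\quad 4-x\le0$$

satisfy $x_k<0$ and $d_k\ge1$ for every $k$.

We prove the full conclusion of the theorem for a corrected algorithm, under the assumptions of [8] with the constraint qualification in its standard form (see Remark 3.1). The proof uses no covering argument for the filter, no penalty parameter and no separate theorem on feasibility. It quotes no result from the papers above.

The corrected acceptance rule is a funnel in the sense of Gould and Toint [7]. The closest methods known to us are that of Liu and Yuan [11], for equality constraints, and that of Kiessling, Leyffer and Vanaret [10], which uses restoration. The view of a funnel as a filter with one entry, and the use of its geometric decay, can be found in [10]. Our argument turns this decay into a bound on the total length of the steps that may increase $f$. What remains is a standard argument for gradient methods with diminishing step sizes (see [1]).

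Section 2 describes both algorithms. Sections 3 and 4 treat the global and local convergence of the corrected one. Section 5, which depends only on Section 2 and Assumption 3.1, contains the counterexamples.

## 2 Description of the Algorithm

Put $h(x)=\max\{0,g_1(x),\dots,g_m(x)\}$, $h_k=h(x_k)$ and $f_k=f(x_k)$. For $\sigma_k\in[\sigma_l,\sigma_r]$, where $\sigma_l>0$, let

$$\Psi_k=\max\Big\{0,\ \min_{\|d\|\le\sigma_k}\ \max_{j\in I}\big(g_j(x_k)+\nabla g_j(x_k)^{\rm T}d\big)\Big\}.\tag{2.1}$$

Norms are Euclidean; another norm in (2.1) would only change constants. Given $L_k\subseteq I$ and a symmetric positive definite matrix $H_k$, the modified subproblem is

$$\min\ \nabla f(x_k)^{\rm T}d+\tfrac12d^{\rm T}H_kd\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^{\rm T}d\le\Psi_k,\quad j\in L_k.\tag{2.2}$$

A minimizer in (2.1) is feasible for (2.2), so (2.2) has a unique solution $d_k$. Let $J_k$ be its set of active constraints, and put $\rho_k=-\nabla f(x_k)^{\rm T}d_k$.

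**Definition 2.1** (see [3, 8]) *A dwindling function is a continuous increasing function $\phi:[0,1]\to[0,1]$ which equals $0$ exactly at $0$, equals $1$ exactly at $1$, and satisfies $\phi(\alpha)=o(\alpha)$ as $\alpha\to0$.*

Fix such a $\phi$ and constants $\gamma_f,\gamma_h\in(0,1)$, $\eta_f\in(0,\frac12)$, $\epsilon_0>0$ and $0<\tau_1\le\tau_2<1$. *Backtracking* starts at $\alpha=1$ and replaces each rejected $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$.

In [8], a trial point $y=x_k+\alpha p$ is tested as follows. If the switching inequality $-\alpha\nabla f(x_k)^{\rm T}p>h_k$ holds, the test is $f(y)\le f_k+\eta_f\alpha\nabla f(x_k)^{\rm T}p$. Otherwise it is

$$h(y)\le(1-\gamma_h\phi(\alpha))h_k\quad\text{or}\quad f(y)\le f_k-\gamma_f\phi(\alpha)h_k.\tag{2.3}$$

The filter accepts $y$ if (2.3) holds with each stored index in place of $k$, and $h(y)<(1-\gamma_h\phi(\alpha))\tilde h$ for a given $\tilde h>h_0$.

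**Algorithm GZ** (one iteration of [8, Algorithm 2.1])

**Step 1** Let $L_k=\{j:g_j(x_k)\ge h_k-\epsilon\}$ and $A_k=(\nabla g_j(x_k),\,j\in L_k)$, where $\epsilon$ is the first of $\epsilon_0,\epsilon_0/2,\dots$ for which $\det(A_k^{\rm T}A_k)\ge\epsilon$. Solve (2.2). Stop if $\|d_k\|+h_k$ is within a given tolerance.

**Step 2** Take $x_{k+1}=x_k+d_k$ if this point passes the test.

**Step 3** Otherwise backtrack along

$$q_k=\rho_k\Big(d_k+\binom{\tilde d_k}{0}\Big),\qquad \tilde d_k=\frac{-\rho_k(A_k^1)^{-\rm T}e}{1+2|e^{\rm T}(A_k^1)^{-1}\nabla_1f(x_k)|},\tag{2.4}$$

and let $x_{k+1}$ be the first point accepted by both the test and the filter. Here $A_k^1$ consists of $|L_k|$ independent rows of $A_k$, listed first, $\nabla_1f$ consists of the same rows of $\nabla f$, and $e=(1,\dots,1)^{\rm T}$.

**Step 4** Store $k$ if a switching inequality failed.

The corrected method is as follows.

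**Algorithm 2.1** Choose $x_0$ and $w_0>h_0$, and set $k=0$.

**Step 1** Choose $H_k$, $\sigma_k$ and any $L_k\supseteq\{j:g_j(x_k)\ge h_k-\epsilon_0\}$. Solve (2.2). Stop if $d_k=0$.

**Step 2** Backtrack until $y=x_k+\alpha d_k$ passes the applicable test, and set $\alpha_k=\alpha$.

*Case 1* ($f$-iteration). If $\rho_k>h_k$, the test is

$$f(y)\le f_k-\eta_f\alpha\rho_k\quad\text{and}\quad h(y)\le w_k.\tag{2.5}$$

*Case 2* ($h$-iteration). If $\rho_k\le h_k$, the test is

$$h(y)\le(1-\gamma_h\phi(\alpha))h_k.\tag{2.6}$$

**Step 3** Set $x_{k+1}=y$. Put $w_{k+1}=w_k$ after an $f$-iteration and $w_{k+1}=(1-\gamma_h\phi(\alpha_k))h_k$ after an $h$-iteration. Increase $k$ and return to Step 1.

Thus the determinant test, the direction $q_k$ and the second alternative in (2.3) have been removed. The filter then reduces to the bound $w_k$, which is imposed on unit steps too. The switching inequality is evaluated only at $\alpha=1$.

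## 3 Global Convergence

**Assumption 3.1** (1) The functions $f$ and $g_j$ are twice continuously differentiable.

(2) All iterates belong to a compact set $S$.

(3) There are $0<a\le b$ with $a\|p\|^2\le p^{\rm T}H_kp\le b\|p\|^2$ for all $k$ and $p$.

(4) The Mangasarian-Fromovitz constraint qualification (MFCQ) holds on $S$: for each $x\in S$, some $z$ satisfies $\nabla g_j(x)^{\rm T}z<0$ whenever $g_j(x)\ge0$.

**Remark 3.1** Definition 2.1 of [8] prints $g_j(x)>0$ in MFCQ, which would impose nothing at feasible points. Our proofs need the standard form above, and our counterexamples satisfy both forms. Boundedness of $f$ and $g_j$ on $\mathbb R^n$ is also assumed in [8], but is not needed here.

The three lemmas below concern Algorithm 2.1 under Assumption 3.1. All constants are independent of $k$.

**Lemma 3.1** *There are $c\in(0,1)$ and $C\ge1$ such that*

$$\Psi_k\le(1-c)h_k,\qquad\|d_k\|\le C,\qquad\|d_k\|^2\le C\max\{\rho_k,h_k\}.\tag{3.1}$$

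**Proof** At $x\in S$, a small positive multiple $z$ of the MFCQ vector satisfies $\|z\|\le\sigma_l$ and $g_j(x)+\nabla g_j(x)^{\rm T}z<h(x)$ for all $j\in I$. These inequalities persist near $x$ with a positive margin. By compactness, there are $\delta>0$ and vectors $z_k$ with $\|z_k\|\le\sigma_l$ and

$$g_j(x_k)+\nabla g_j(x_k)^{\rm T}z_k\le h_k-\delta,\quad j\in I.$$

Hence

$$\Psi_k\le\max\{0,h_k-\delta\},\tag{3.2}$$

which gives the first estimate with $c=\delta/(\delta+\max_Sh)$.

Next, (2.2) has a feasible point $v_k$ with $\|v_k\|\le\sigma_rh_k/\delta$. If $h_k\ge\delta$, take a minimizer in (2.1). Otherwise take $v_k=tz_k$ with $t=h_k/\delta$, for which each linearized constraint is at most $(1-t)h_k+t(h_k-\delta)=0$. Comparing $d_k$ with $v_k$ gives

$$\tfrac a2\|d_k\|^2-\rho_k\le\nabla f(x_k)^{\rm T}v_k+\tfrac b2\|v_k\|^2=O(h_k).$$

This yields the third estimate. It also yields the second, because $\rho_k=O(\|d_k\|)$ and $h_k$ is bounded. ∎

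**Lemma 3.2** *Let $x_k\to x_*$ along some sequence of indices, with repetitions allowed. Then $d_k\to0$ along that sequence if and only if $x_*$ is a KKT point of* (1.1).

**Proof** Put $I^*=\{j:g_j(x_*)=0\}$, and suppose that $d_k\to0$. If $h_k>0$, a most violated constraint $j$ belongs to $L_k$, so $ch_k\le h_k-\Psi_k\le-\nabla g_j(x_k)^{\rm T}d_k$. Thus $x_*$ is feasible, and since $\Psi_k\ge0$, eventually $J_k\subseteq I^*$. The constraints of (2.2) are linear, so there are multipliers $u_j^k\ge0$, zero outside $J_k$, with

$$\nabla f(x_k)+H_kd_k+\sum_{j\in I^*}u_j^k\nabla g_j(x_k)=0.\tag{3.3}$$

The inner product with the MFCQ vector at $x_*$ shows that $u^k$ is bounded. Any accumulation point of $u^k$ is a KKT multiplier for $x_*$.

Conversely, let $x_*$ be a KKT point with multiplier $\lambda$. Then $h_k\to0$, and eventually $I^*\subseteq L_k$. Since $d_k$ is bounded and $\Psi_k\le h_k$,

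$$\rho_k=\sum_{j\in I^*}\lambda_j\nabla g_j(x_k)^{\rm T}d_k+o(1)\le\sum_{j\in I^*}\lambda_j\big(h_k-g_j(x_k)\big)+o(1)=o(1).$$

Now (3.1) gives $d_k\to0$. ∎

**Lemma 3.3** *Every line search terminates, $h_k\le w_k$, and $0<w_{k+1}\le w_k$. There is $\beta\in(0,1]$ such that $\alpha_k\ge\beta w_k$ in $f$-iterations and $\alpha_k\ge\beta$ in $h$-iterations.*

**Proof** The trial points are bounded. After enlarging $C$, Taylor's formula gives, for $\alpha$ below a fixed positive threshold,

$$f(x_k+\alpha d_k)\le f_k-\alpha\rho_k+C\alpha^2\|d_k\|^2,\qquad h(x_k+\alpha d_k)\le(1-c\alpha)h_k+C\alpha^2\|d_k\|^2.$$

Indeed, for $j\in L_k$ the linear part of $g_j(x_k+\alpha d_k)$ is at most $(1-\alpha)h_k+\alpha\Psi_k\le(1-c\alpha)h_k$. For $j\notin L_k$ we have $g_j(x_k+\alpha d_k)\le h_k-\epsilon_0+O(\alpha)$.

Assume inductively that $h_k\le w_k$ and $0<w_k\le w_0$, and let $\alpha$ be below the threshold. In an $f$-iteration, $\|d_k\|^2\le\min\{C\rho_k,C^2\}$, so (2.5) holds if $C^2\alpha\le1-\eta_f$ and $C^3\alpha\le cw_k$. In an $h$-iteration, $0<\|d_k\|^2\le Ch_k$, so (2.6) holds if $C^2\alpha+\gamma_h\phi(\alpha)/\alpha\le c$. The last condition holds for all small $\alpha$ and does not involve $k$.

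Backtracking loses at most the factor $\tau_1$, which gives $\beta$. Step 3 then gives $h_{k+1}\le w_{k+1}$ and $0<w_{k+1}\le w_k$. ∎

**Theorem 3.1** *Under Assumption* 3.1, *either Algorithm* 2.1 *stops at a KKT point, or*

$$\lim_{k\to\infty}\big(\|d_k\|+h(x_k)\big)=0$$

*and every accumulation point of $\{x_k\}$ is a KKT point.*

**Proof** If the algorithm stops, apply Lemma 3.2 to a constant sequence. Otherwise let $\mathcal H$ be the set of $h$-iterations. For $k<k'$ in $\mathcal H$, Lemma 3.3 gives

$$h_{k'}\le w_{k+1}\le(1-\gamma_h\phi(\beta))h_k.$$

So $h_k$ decays geometrically along $\mathcal H$, and

$$\sum_{k\in\mathcal H}\|d_k\|\le\sum_{k\in\mathcal H}\sqrt{Ch_k}<\infty.$$

As $f$ is Lipschitz on $S$, the $h$-iterations raise $f$ by a finite total amount. Every other iteration lowers $f$ by at least $\eta_f\alpha_k\|d_k\|^2/C$, and $f$ is bounded on $S$. This proves the first of the relations

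$$\sum_k\alpha_k\|d_k\|^2<\infty,\qquad\sum_k\alpha_k=\infty.\tag{3.4}$$

The second follows from Lemma 3.3, since either $\mathcal H$ is infinite or $w_k$ is eventually constant.

Put $r_k=\big(\sum_{i\ge k}\alpha_i\|d_i\|^2\big)^{1/2}$, so that $0<r_k\to0$. By (3.4), there is a first index $l(k)\ge k$ with $\|d_{l(k)}\|\le r_k$. Then

$$\|x_{l(k)}-x_k\|\le\sum_{k\le i<l(k)}\alpha_i\|d_i\|\le\frac1{r_k}\sum_{i\ge k}\alpha_i\|d_i\|^2=r_k.\tag{3.5}$$

Let $x_k\to x_*$ along a subsequence. Along it, $x_{l(k)}\to x_*$ and $d_{l(k)}\to0$, so $x_*$ is a KKT point by Lemma 3.2. The converse part of that lemma gives $\|d_k\|+h_k\to0$ along the subsequence. Since $S$ is compact, this limit holds for the whole sequence. ∎

## 4 Local Convergence

The additional hypotheses are those of [8, Assumption 4.1].

**Assumption 4.1** (1) The iterates converge to a KKT point $x_*$ with active set $I^*$ and multiplier $\lambda=(\lambda_j)_{j\in I^*}$. The matrix $A=(\nabla g_j(x_*),\,j\in I^*)$ has independent columns, and all $\lambda_j$ are positive.

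(2) The matrix $W=\nabla^2f(x_*)+\sum_{j\in I^*}\lambda_j\nabla^2g_j(x_*)$ is positive definite on $\ker A^{\rm T}$.

(3) $(H_k-W)d_k=o(\|d_k\|)$.

Like [8], we add a second order correction of the kind used by Panier and Tits [12].

**Algorithm 4.1** Fix $\tau\in(2,3)$, and insert the following after Step 1 of Algorithm 2.1.

**Step 1′** Let $s_k$ be the least norm solution of

$$\nabla g_j(x_k)^{\rm T}s=-g_j(x_k+d_k)-\|d_k\|^\tau,\quad j\in J_k.$$

If there is none, or if $\|s_k\|>\|d_k\|$, go to Step 2. Otherwise test $y=x_k+d_k+s_k$ with $\alpha=1$.

(1) If $\|d_k\|^3\le h_k$ and (2.6) holds, go to Step 3 as an $h$-iteration with $\alpha_k=1$.

(2) Failing this, if $\rho_k>h_k$ and (2.5) holds, go to Step 3 as an $f$-iteration with $\alpha_k=1$.

(3) In all other cases, go to Step 2.

Theorem 3.1 remains valid for Algorithm 4.1. The lemmas are unchanged, since the new steps have $\alpha_k=1$ and the new $h$-iterations have $h_k>0$. On $\mathcal H$ we now have $\|d_k\|=O(h_k^{1/3})$, which is still summable. Finally, $\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|$, which only doubles the bound (3.5).

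**Theorem 4.1** *Let Algorithm* 4.1 *generate an infinite sequence satisfying Assumptions* 3.1 *and* 4.1. *Then $x_{k+1}=x_k+d_k+s_k$ for all large $k$, and $x_k\to x_*$ Q-superlinearly.*

**Proof** Let $k$ be large. We have $d_k\to0$, and $\Psi_k=0$ by (3.2). As $\lambda$ is unique, the proof of Lemma 3.2 gives $u^k\to\lambda$. Hence $J_k=I^*$, and

$$g_j(x_k)+\nabla g_j(x_k)^{\rm T}d_k=0,\quad j\in I^*.\tag{4.1}$$

Thus $g_j(x_k+d_k)=O(\|d_k\|^2)$ for $j\in I^*$. By linear independence, $s_k$ exists and is $O(\|d_k\|^2)$. For $y_k=x_k+d_k+s_k$ we obtain

$$g_j(y_k)=-\|d_k\|^\tau+O(\|d_k\|^3)<0,\quad j\in I^*.\tag{4.2}$$

The other constraints are negative near $x_*$, so $h(y_k)=0$. In particular, $y_k$ is accepted if $\|d_k\|^3\le h_k$.

Suppose that $h_k<\|d_k\|^3$. By (3.3) and (4.1),

$$\rho_k=d_k^{\rm T}H_kd_k-\sum_{j\in I^*}u_j^kg_j(x_k)\ge d_k^{\rm T}H_kd_k-O(\|d_k\|^3)>h_k.\tag{4.3}$$

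The function $\mathcal L_k=f+\sum_{j\in I^*}u_j^kg_j$ has gradient $-H_kd_k$ at $x_k$. Taylor's formula and Assumption 4.1(3) therefore give $\mathcal L_k(y_k)-\mathcal L_k(x_k)=-\frac12d_k^{\rm T}H_kd_k+o(\|d_k\|^2)$. With (4.2) and (4.3), this becomes

$$f(y_k)-f_k=-\rho_k+\tfrac12d_k^{\rm T}H_kd_k+o(\|d_k\|^2)\le-\tfrac12\rho_k+o(\|d_k\|^2).$$

Since $\|d_k\|^2\le C\rho_k$ and $\eta_f<\frac12$, (2.5) holds, and $y_k$ is again accepted.

For the rate, consider the $C^1$ map

$$G(x,u)=\Big(\nabla f(x)+\sum_{j\in I^*}u_j\nabla g_j(x),\ (g_j(x))_{j\in I^*}\Big).$$

It vanishes at $(x_*,\lambda)$, where its Jacobian $\begin{pmatrix}W&A\\A^{\rm T}&0\end{pmatrix}$ is nonsingular by Assumption 4.1(1)–(2). By (3.3) and (4.2),

$$G(x_{k+1},u^k)=\big((W-H_k)d_k,\,0\big)+o(\|d_k\|)=o(\|d_k\|).$$

The inverse function theorem gives $\|x_{k+1}-x_*\|=o(\|d_k\|)$. Consequently $\|d_k\|\le\|x_k-x_*\|+o(\|d_k\|)$, and so $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$. ∎

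## 5 Counterexamples

Both examples have $n=m=1$ and infeasible iterates, so Step 1 of Algorithm GZ gives $L_k=\{1\}$. They can also be made to satisfy the boundedness hypothesis of [8]. Compose $f$ and $g$ with a bounded smooth function $\psi$ such that $\psi'>0$, and $\psi(x)=x$ on a large interval containing all trial points and the zeros of $g$. This changes no iterate and preserves MFCQ on $\mathbb R$.

**Theorem 5.1** *Fix any $\phi$, $\gamma_f$, $\gamma_h$, $\eta_f$, $\epsilon_0$, $\tau_1$, $\tau_2$, $\sigma_l$, $\sigma_r$ as in Section* 2, *and a stopping tolerance of at most $1$. Let*

$$f(x)=\frac\mu2x^2,\quad g(x)=M-x,\qquad\mu=\frac1{2\sigma_r^2},\quad M=1+\frac{\sigma_r}{\gamma_h}.$$

*Take $x_0=-\sigma_l/2$, $H_k=\mu$ and $\tilde h>h_0/(1-\gamma_h)$. Then Algorithm GZ generates an infinite sequence satisfying Assumption* 3.1, *but $d_k\ge\sigma_l$ and $h_k>M$ for all $k$. Hence Theorem* 3.1 *and Lemma* 3.9 *of* [8], *which assert that $d_k\to0$ and $h_k\to0$, are false.*

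**Proof** Suppose inductively that $x_0<\dots<x_k<0$, and write $x_k=-t$ with $0<t\le\sigma_l/2$. Then $h_k=M+t$, so the algorithm does not stop, and $\Psi_k=h_k-\sigma_k$. Subproblem (2.2) minimizes $-\mu td+\frac\mu2d^2$ over $d\ge\sigma_k$. Hence

$$d_k=\sigma_k,\qquad\rho_k=\mu t\sigma_k\le\tfrac14<h_k.$$

The unit step is therefore tested by (2.3). It lowers $h$ only by $\sigma_k<\gamma_hh_k$, and it does not lower $f$ because $\sigma_k-t\ge t$. So it is rejected.

Since $A_k=-1$, formula (2.4) gives

$$q_k=\mu t\sigma_k^2\Big(1+\frac{\mu t}{1+2\mu t}\Big)\in\Big(0,\frac{3t}4\Big).$$

Every trial point $y=x_k+\alpha q_k$ thus lies in $(x_k,0)$. Moreover $-\alpha f'(x_k)q_k\le\mu t^2<h_k$, so the test is again (2.3). As $\phi(\alpha)=o(\alpha)$ and $h_i\ge h_k$ for $i\le k$, all small $\alpha$ satisfy

$$h(y)=h_k-\alpha q_k<(1-\gamma_h\phi(\alpha))h_i,\quad 0\le i\le k.$$

Also $h(y)<h_0<(1-\gamma_h)\tilde h$. The line search therefore terminates, and $x_{k+1}\in(x_k,0)$. This completes the induction.

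The iterates lie in $[x_0,0]$, $H_k$ is constant, and $g'=-1$. So Assumption 3.1 holds. ∎

**Remark 5.1** One may instead read [8, (2.17)] as freezing the margin of entry $i$ at the accepted step size $\alpha_i$. The conclusion is the same: $x_{i+1}$ met that margin, and $y$ has strictly smaller $f$ and $h$ than $x_{i+1}$.

The example exposes an error in the proof of [8, Lemma 3.7], where a step size threshold found for one iteration is used for all iterations. Here the decreases in $f$ and $h$ tend to zero while $h_k>M$, so (2.3) forces $\alpha_k\to0$.

The next example shows that replacing $q_k$ by $d_k$ in Algorithm GZ is not a sufficient repair.

**Example 5.1** Make this replacement, and take $\gamma_h=\frac12$, $\sigma_k=1$, $H_k=\frac1{49}$ and $\tilde h=50$. Let $g(x)=x^2-1$, and let $f$ be smooth with

$$f(-2)=0,\qquad f'(-2)=-\tfrac17,\qquad f(x)=3(4-x)\ \text{ on }[3,5].$$

At $x_0=-2$ we have $h_0=3$, $d_0=7$ and $\rho_0=1$. The point $x_1=5$ is accepted by the second alternative in (2.3), and the index $0$ is stored.

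At any $x_k\in(4,5]$, the constraint in (2.2) is $d\le-1$, so $d_k=-1$ and $\rho_k=-3$. The unit step raises $f$ and fails to halve $h$, so it is rejected. Trial points in $(3,4]$ have $h>h_0$ and $f\ge f_0$, so the filter rejects them. All later iterates therefore stay in $(4,5]$. Although Assumption 3.1 holds, either some line search never ends or $|d_k|=1$ for all $k\ge1$.

## 6 Conclusion

The global convergence theorem of [8] fails for the algorithm given there, and changing only the search direction does not restore it. Under Assumption 3.1, its full conclusion holds for Algorithm 2.1, which keeps Zhou's subproblem and the dwindling margin and has no restoration phase. The proof reduces to the two relations (3.4). If Assumption 4.1 also holds, Algorithm 4.1 converges Q-superlinearly. We make no claim about the local theorem of [8] for its original algorithm, and we have not tested the corrected algorithms numerically.
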